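# Evaluating the convex envelope of bivariate piecewise linear-quadratic functions after almost linear preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of a bivariate piecewise linear-quadratic (PLQ) function with $n$ pieces can consist of $\Omega(n^2)$ different formulae. We show that it can nevertheless be stored and evaluated almost as cheaply as the function itself. For every $\varepsilon>0$, after $O(n^{1+\varepsilon})$ expected preprocessing time, the conjugate and the convex envelope can be evaluated exactly at any point in $O(n^\varepsilon)$ time. The method has four steps: (1) split the pieces recursively by lines; (2) show that, along each line, comparisons among any three pieces obey one of two rules, and that the rule changes only a bounded number of times; (3) turn this into a binary search that tolerates misleading comparisons; and (4) recover the conjugate and the biconjugate by parametric search. The result holds for polynomial pieces of any fixed degree. Its analogue in three variables would solve Hopcroft's problem in almost linear time.

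## 1 Introduction

The convex envelope is the tightest convex relaxation of a function, which explains its role in global optimization [1]. A solver seldom needs all of its pieces. It needs the value and a supporting plane at many points that are not known in advance.

Locatelli described the envelope of the bilinear function over a convex polygon [2, 3], and Göß, Krause, Kuchlbauer and Kuen treated nonconvex polygons in polynomial time [4]. The conjugate can be computed in linear time for grid data [5] and for convex bivariate PLQ functions [6]. Karmarkar and Lucet [7] consider nonconvex bivariate PLQ functions and announce a linear-time construction of the envelope. That bound cannot hold in terms of the number $n$ of input pieces: Example 1 below is a continuous PLQ function on a square whose envelope has $\Omega(n^2)$ distinct rational pieces.

This rules out listing the pieces quickly, but leaves a question that we have not found in the literature. *Can the convex envelope be computed in almost linear time in an implicit form, from which its exact values can be read almost immediately?* We prove that it can.

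The general tools we know fall short by a power of $n$. Without preprocessing, one value costs $O(n)$ expected time by LP-type optimization [8]. The conjugate is an upper envelope of $n$ bivariate functions, so it can be constructed in $O(n^{2+\varepsilon})$ expected time [9] and then queried by point location. Semialgebraic range searching [10] uses little space, but its query time is a fixed power of $n$. A recent preprint [11] obtains near-linear time for Euclidean spanning trees in $\mathbb R^3$, another problem whose natural diagram has quadratic size. It concerns a different family of functions and is not used here.

We make three contributions:

1. a structure theorem for the conjugates of three pieces with nonoverlapping domains (Theorem 6);
2. exact evaluation of $f^*$ and $f^{**}$ in $O(n^\varepsilon)$ time after $O(n^{1+\varepsilon})$ preprocessing, with no general position or continuity assumption (Theorem 10);
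3. a reduction showing that the same bounds in three variables, or for overlapping pieces in the plane, would refute the conjectured $n^{4/3}$ complexity of Hopcroft's problem [12] (Example 2).

Several ingredients are classical: planar partitions [13, 14], bridges between separated convex hulls [15], parametric search [16], random sampling [17], and searching with erroneous comparisons [18]. The two rules in Theorem 6 are known in social choice as value restrictions [19].

Section 2 fixes the notation and the model of computation. Section 3 studies the conjugate along a separating line, Section 4 builds the search structure, and Section 5 evaluates the biconjugate. Examples follow in Section 6 and open questions in Section 7.

## 2 Preliminaries

A *piece* is a pair $(f_i,P_i)$, where $P_i\subset\mathbb R^2$ is a closed nondegenerate triangle and $f_i$ is a quadratic polynomial. The input consists of $n$ pieces whose triangles have disjoint interiors. It defines
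$$f(p)=\min\{f_i(p):p\in P_i\},$$
with $f=+\infty$ outside the triangles. Every PLQ function on a bounded two-dimensional polyhedral subdivision has this form after triangulation. The *conjugate* is
$$f^*(\sigma,t)=\max_{x,y}\{\sigma x+ty-f(x,y)\},$$
and the *biconjugate* $f^{**}$ is the convex envelope of $f$. A *fragment* $a=(f_a,P_a)$ is the restriction of a piece to a closed convex polygon with nonempty interior and at most four edges.

We use the real RAM in which real roots of polynomials of bounded degree are found in constant time. A set or function is *simple* if it is semialgebraic and has a description of bounded length and degree, with arbitrary real coefficients. Quantifier elimination and cylindrical decomposition take constant time on simple sets [20]. Constants may depend on $\varepsilon$. The proofs use only that each $f_i$ is simple and continuous on $P_i$.

A *procedure of cost $Q$* is a deterministic algorithm that runs in $O(Q)$ time, inspects its argument only by testing membership in simple sets, and returns a simple function whose value at the argument is the answer. The returned function is therefore valid at every argument that gives the same test outcomes.

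The next two lemmas are standard. Appendix A proves them in the form we need.

**Lemma 1 (Partition [13, 14]).** *In $m\log^{O(1)}m$ time, any $m$ fragments with disjoint interiors can be subdivided into $O(m\log m)$ fragments, arranged as the leaves of a binary tree of depth $O(\log^2m)$. At each internal node, the two subtrees are weakly separated by a line that is vertical or contains an edge of an original fragment.*

**Lemma 2 (Parametric search [16]).** *Let $\Phi(z,u)$, with $u\in\mathbb R$, have a procedure of cost $Q$.*

*(a) At cost $Q$ we can obtain a formula for $\Phi(z,\cdot)$ valid immediately to either side of a given $u$, or on an explicit neighbourhood of $\pm\infty$. In particular, one-sided limits and derivatives have procedures of cost $Q$.*

*(b) If $\Phi(z,\cdot)$ is nondecreasing with values in $\{0,1\}$, its threshold $\inf\{u:\Phi(z,u)=1\}$ has a procedure of cost $Q^2$.*

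*(c) If $\Phi(z,\cdot)$ is finite and convex, its infimum has a procedure of cost $Q^2$. So does a minimizer when $\Phi(z,\cdot)$ is coercive.*

Each use of Lemma 2 enlarges the bound implicit in the word "simple". We nest it only a bounded number of times.

## 3 Structure of the conjugate along a line

Consider a family of fragments with disjoint interiors that a line separates into two nonempty subfamilies. Choose affine coordinates in which the line is $x=0$. Let $F_-$ and $F_+$ be the conjugates of the left and right subfamilies, and put
$$F=\max(F_-,F_+),\qquad H(t)=\min_\sigma F(\sigma,t).$$
Both sides contain points off the line, so $F(\cdot,t)$ is coercive and $H$ is finite and convex. We refer to $t$ as *time* and to any minimizer $\sigma^*$ as a *valley point* at time $t$.

**Proposition 3 (Descent).** *If $\sigma\ge\sigma^*$, then $F(\sigma,t)=\max\{H(t),F_+(\sigma,t)\}$. If $\sigma\le\sigma^*$, the same holds with $F_-$.*

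*Proof.* The function $F_-$ is nonincreasing in $\sigma$. For $\sigma\ge\sigma^*$ this gives $F_-(\sigma,t)\le F_-(\sigma^*,t)\le H(t)\le F(\sigma,t)$. The other case is symmetric. ∎

Knowing $H(t)$ and a valley point thus lets us discard one side. To find them, define for each fragment
$$u_a(t,h)=\inf\Big\{\frac{f_a(x,y)-ty+h}{|x|}:(x,y)\in P_a,\ x\ne0\Big\}\in[-\infty,\infty).$$
Let $U_-$ and $U_+$ be the minima of these simple functions over the left and right fragments. Points with $x\ne0$ are dense in each fragment, so
$$F(\sigma,t)\le h\iff -U_-(t,h)\le\sigma\le U_+(t,h).\tag{1}$$
Subdividing fragments does not change $U_\pm$.

To *settle* a query $q=(t,h)$ means either to assert correctly that $h\le H(t)$, or to produce $\sigma$ with $F(\sigma,t)\le h$. By (1), the values $U_\pm(q)$ settle $q$.

A *window* is a bounded open interval $J=(t_1,t_2)$ of times. Its *triangle* $\Delta(J)$ consists of the points $(t,h)$, $t\in J$, that lie strictly below the chord of $H$ over $J$ and strictly above both tangents
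$$H(t_1)+H'_+(t_1)(t-t_1),\qquad H(t_2)+H'_-(t_2)(t-t_2).$$
This set is open and convex, and it is empty when $H$ is affine on $J$. By convexity, $J'\subset J$ implies $\Delta(J')\subset\Delta(J)$. The *record* at time $t$ consists of $H(t)$, $H'_\pm(t)$ and a valley point.

**Lemma 4 (Outside the triangle).** *The records at $t_1$ and $t_2$ settle, in constant time, every query $(t,h)\notin\Delta(J)$ with $t_1\le t\le t_2$.*

*Proof.* On or below one of the tangents we have $h\le H(t)$. On or above the chord, let $\sigma$ interpolate the two valley points linearly. Convexity of $F$ gives $F(\sigma,t)\le h$. ∎

It remains to find a fragment minimizing $u_a$ inside a triangle. We treat the right side; the left side follows by reflection.

Let $Y\subset\mathbb R$ be an open interval. A list of right fragments is *sorted from $Y$* if, for all $a<b$ in the list, there is an affine function $\lambda$ with
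$$\lambda\le0\text{ on }P_a,\qquad\lambda\ge0\text{ on }P_b,\qquad\lambda<0\text{ on }\{0\}\times Y.$$
At a query $q$ we *rank* the fragments by increasing $u_a(q)$, breaking ties by the list order.

**Lemma 5 (Two fragments).** *Let $a<b$ in a list sorted from $Y$, and let $A=\{q:u_a(q)\le u_b(q)\}$. There is a vector $v=(v_1,v_2)$ such that $A+\theta v\subset A$ for all $\theta\ge0$, and $v_2-yv_1<0$ for all $y\in Y$.*

*Proof.* Write $\lambda=\alpha x+\beta y+\gamma$ and take $v=(-\beta,\gamma)$. Then $v_2-yv_1=\lambda(0,y)<0$ on $Y$. Replacing $q$ by $q+\theta v$ adds $\theta\lambda/x-\theta\alpha$ to the quotients defining $u_a$ and $u_b$. Hence
$$u_a(q+\theta v)\le u_a(q)-\theta\alpha,\qquad u_b(q+\theta v)\ge u_b(q)-\theta\alpha,$$
which gives the inclusion. ∎

A triple $a<b<c$ is

- *hidden* on $J$ if $b$ is never ranked first among the three on $\Delta(J)$;
- *unimodal* on $J$ if $b$ is never ranked last among the three on $\Delta(J)$;
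- *mixed* on $J$ if it is neither.

These properties can be tested in constant time from the records at the endpoints of $J$.

**Theorem 6 (Three fragments).** *There is a constant $\kappa\ge1$ with the following property. Let a list be sorted from $Y$, and let $I$ be a window with $\partial H(t)\subset Y$ for all $t\in I$. Each triple has at most $\kappa$ "critical times" such that every window $J\subset I$ on which it is mixed contains one of them. If $H$ has a procedure of cost $R$, they can be found in $O(R^2)$ time.*

*Proof.* Put $A=\{u_a\le u_b\}$ and $C=\{u_b\le u_c\}$. The fragment $b$ is first exactly on $C\setminus A$ and last exactly on $A\setminus C$. We must therefore show that $A\cap\Delta(J)$ and $C\cap\Delta(J)$ are nested.

Take a cylindrical decomposition of the $(t,h)$-plane adapted to $A$ and $C$. It cuts the time axis at boundedly many points. Over each remaining open interval $Z$, its cells form a vertical stack of graphs $h=\xi(t)$ and bands between them, and membership in $A$ and in $C$ is constant on each cell. Refine it so that each $\xi$ is $C^1$ and satisfies one of
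$$\xi'\in Y,\qquad \xi'\ge\sup Y,\qquad \xi'\le\inf Y$$
throughout $Z$. Call $\xi$ *steep* in the last two cases.

For a steep graph, $\xi-H$ is strictly monotone on $Z\cap I$. It has at most one zero there, which Lemma 2(b) finds. The critical times are these zeros and the cut points. Let $J=(t_1,t_2)\subset I$ contain none of them.

*No steep graph meets $\Delta(J)$.* The sides of the triangle have slopes in the closure of $Y$. Suppose $\xi'\ge\sup Y$. If $\xi>H$ on $J$, then $\xi(t_1+)\ge H(t_1)$, so $\xi$ stays on or above the chord. If $\xi<H$ on $J$, then $\xi(t_2-)\le H(t_2)$, so $\xi$ stays on or below the tangent at $t_2$. The case $\xi'\le\inf Y$ is symmetric.

*The two sets are nested.* Since $\Delta(J)$ is convex, the cells that meet it form a consecutive run in the stack. Every graph in this run has $\xi'\in Y$. Take a point $q$ on such a graph, and the vector $v$ of Lemma 5 for $A$. The function $h-\xi(t)$ has negative derivative along $v$. For small $\theta>0$, the point $q-\theta v$ therefore lies in the band just above the graph, and $q+\theta v$ lies in the band just below it.

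Since $A+\theta v\subset A$, whenever a cell of the run lies in $A$, so does the next lower cell of the run. Thus the cells in $A$ form a bottom segment of the run. The same holds for $C$, and any two bottom segments are nested. ∎

## 4 Searching a sorted list

Throughout this section, $S$ is a list of $m$ fragments sorted from $Y$, and $I$ is a window on which $\partial H\subset Y$. We assume that records have a procedure of cost $R$.

Suppose that $a$ is ranked first in $S$ at some $q\in\Delta(J)$. If $a<b<b'$ is unimodal on $J$, then $b$ is ranked before $b'$. If $b<b'<a$ is unimodal on $J$, then $b'$ is ranked before $b$. In both cases, comparing $b$ with $b'$ points towards $a$, as in a binary search.

Hidden and mixed triples may mislead this search. We remove most hidden triples by sampling. We control mixed triples by using the same search tree in many windows, so that the critical times of each triple affect only a few of them.

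**Proposition 7 (One reduction).** *For every $\varepsilon\in(0,1)$ there is a constant $\rho\ge4$ such that, if $m\ge2\rho$, we can construct in $O(m+R^2)$ expected time:*

*(a) a subdivision of $I$ into $O(1)$ windows, with records at their endpoints;*

*(b) $O(1)$ sublists of $S$, each of size at most $2m/\rho$, of total size at most $\rho^\varepsilon m$;*

*(c) a procedure of constant cost which, for a query in the triangle of one of these windows, selects at most $\rho^\varepsilon$ sublists, one of which contains the fragment ranked first in $S$.*

*Proof.* Choose $\delta\in(0,1/2)$ whose binary entropy is at most $\varepsilon/2$. Next choose an integer $K\ge2$ with $\kappa/\delta\le K^{\varepsilon/20}$. Finally let $\rho=2^D$, where $D$ is sufficiently large in terms of $\varepsilon,\kappa,\delta,K$.

*Step 1: windows.* Draw $N=\rho^{10}$ triples independently and uniformly, and cut $I$ at their critical times. Call the resulting windows *leaves*.

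With probability at least $7/8$, each leaf contains critical times of at most $m^3/\rho^5$ triples of $S$. Indeed, there are at most $(\kappa N+2)^2$ candidate windows, each determined by at most two draws. A candidate that violates the bound avoids the critical times of all other draws with probability at most $(1-\rho^{-5})^{N-2}$. The product of these two quantities tends to zero as $\rho$ grows.

Arrange the leaves in order in a tree with at most $K$ children per node and all leaves at depth $k=\lceil\log_K(\kappa N+1)\rceil$. Identify each node with the smallest window containing its leaves. The number of nodes is at most the constant $\nu=(k+1)(\kappa N+1)$.

*Step 2: pruning.* For each $b\in S$, draw $N'=8\nu^2\rho^5$ pairs $(a,c)$ independently and uniformly from $S\times S$. Call $b$ *alive* in a node $W$ unless one of its pairs gives a triple $a<b<c$ hidden on $W$. A fragment ranked first somewhere on $\Delta(W)$ is necessarily alive in $W$.

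Call a triple *missed* if it is hidden on some node in which its middle element is alive. Fix $b$ and $W$, and let $p$ be the fraction of pairs that hide $b$ on $W$. They contribute $m^2p(1-p)^{N'}\le m^2/N'$ missed triples in expectation. Summing over $b$ and $W$ and applying Markov's inequality, there are at most $m^3/(\nu\rho^5)$ missed triples with probability at least $7/8$.

*Step 3: search trees.* We assign a list $S_V$ to each node $V$ from the top down, starting with $S$ at the root. Steps 3 and 4 describe the work at an internal node $V$.

The *pattern* of $a\in S_V$ is the set of children of $V$ in which $a$ is alive. Divide $S_V$ by pattern into at most $2^K$ classes. Cut each class into consecutive *groups* of size $\lceil m/\rho\rceil$ and one smaller *remainder*. There are at most $\rho$ groups at $V$. Arrange the groups of each class as the nodes of a balanced binary search tree, so that each has at most $D$ proper ancestors.

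In each group $G$ choose a *test pair* $b<b'$ such that:

- (i) at most $m/(\nu\rho^2)$ elements of $S\setminus G$ form a missed triple with $b,b'$;
- (ii) if the children of $V$ are leaves, at most $m/\rho^2$ elements of $S\setminus G$ form with $b,b'$ a triple that is mixed on some child.

Both conditions can be checked in $O(m)$ time. Suppose that the bounds of Steps 1 and 2 hold. Since $G$ has at least $m^2/(4\rho^2)$ pairs, the averages of the two counts are at most $4m/(\nu\rho^3)$ and $4Km/\rho^3$. For $\rho\ge8(K+1)$, at least half of the pairs therefore qualify.

Try $\lceil\log_2(4\nu\rho)\rceil$ random pairs in each group, and restart the whole construction if none qualifies. There are at most $\nu\rho$ groups, so an attempt succeeds with probability at least $1-\frac18-\frac18-\frac14=\frac12$. The rest of the proof uses only the verified conditions (i) and (ii).

*Step 4: passing fragments down.* An element $a$ of a group forms at most $D$ *path triples* with the test pairs of that group's proper ancestors. If one of them is missed, put $a$ in a single global *reserve* list and do not pass it down from $V$.

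Otherwise, consider a child $W$ in the pattern of $a$. The middle element of each path triple belongs to the class of $a$, so it is alive in $W$. Hence no path triple is hidden on $W$. Put $a$ in $S_W$ if more than $\delta D$ of its path triples are mixed on $W$.

The children of $V$ are disjoint windows, so by Theorem 6 each path triple is mixed on at most $\kappa$ of them. It follows that $a$ is passed to at most $\kappa D/(\delta D)=\kappa/\delta$ children.

The output sublists are the groups, the remainders, the lists $S_W$ at the leaves, and the reserve. Groups and remainders have size at most $2m/\rho$. By (i), the reserve has size at most $m/\rho$. By (ii), so does each leaf list. The total size is at most
$$(k+2)(\kappa/\delta)^km\le(k+2)\big(K(\kappa\rho^{10}+1)\big)^{\varepsilon/20}m\le\rho^\varepsilon m$$
for large $D$, since $k=O(D)$. An attempt takes $O(m+R^2)$ time.

*Step 5: selection.* Let $q$ lie in the triangle of a leaf. Select the reserve, the list of that leaf, and all remainders at its $k$ proper ancestors.

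Say that a test pair $b<b'$ points left if $b$ is ranked before $b'$ at $q$, and right otherwise. In every search tree at those ancestors, select each group that can be reached from the root while disobeying at most $\delta D$ tests. Since $\sum_{i\le\delta D}\binom Di\le\rho^{\varepsilon/2}$, the number of selected sublists is at most
$$2+k\,2^K\big(1+(D+1)\rho^{\varepsilon/2}\big)\le\rho^\varepsilon$$
for large $D$.

Let $a$ be ranked first at $q$, and let $V$ be the deepest node on the path to the leaf with $a\in S_V$. If $V$ is the leaf, or $a$ lies in a remainder at $V$ or in the reserve, then $a$ is in a selected sublist.

Otherwise let $W$ be the next node on the path. We have $q\in\Delta(W)$, so $a$ is alive in $W$. Since $a\notin S_W$, all but at most $\delta D$ of its path triples are unimodal on $W$. The corresponding tests point towards $a$, so the group of $a$ is selected. ∎

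**Corollary 8 (Search).** *In $O(m^{1+2\varepsilon}R^2)$ expected time we can build a structure of size $O(m^{1+2\varepsilon})$ supporting a procedure of cost $m^{2\varepsilon}$. For any query $(t,h)$ with $t\in I$, the procedure either settles the query or returns the fragment ranked first in $S$.*

*Proof.* Apply Proposition 7 recursively to every sublist, always on the whole window $I$, until the size is below $2\rho$. The depth is at most $\log_{\rho/2}m\le2\log_\rho m$. At depth $j$ the total size is at most $\rho^{\varepsilon j}m$, and a query visits at most $\rho^{\varepsilon j}$ lists.

At each visited nonterminal list, locate $t$ in its subdivision of $I$. If the query is outside the corresponding triangle, Lemma 4 settles it. If this never happens, the first fragment is in one of the visited terminal lists, which we scan. ∎

## 5 Evaluating the biconjugate

We return to the two-sided family of Section 3 and let $m$ be its number of fragments.

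**Proposition 9 (Valley points).** *Suppose that $F$ has a procedure of cost $Q$. In $m^{1+2\varepsilon}Q^4\log^{O(1)}m$ expected time we can build a structure of size $m^{1+2\varepsilon}\log^{O(1)}m$ that gives $H(t)$ and a valley point by a procedure of cost $m^{6\varepsilon}$. This procedure does not call the one for $F$, and the lengths and degrees of its formulae are bounded independently of that procedure.*

*Proof.* By Lemma 2, records have a procedure of cost $R=Q^2$. We use it only during preprocessing, and we store only the real numbers it produces.

*Large times.* There is also a direct procedure for $H(t)$ and a valley point. It computes, as a function of $\sigma$, the upper envelope of the $m$ fragment conjugates by divide and conquer, and then minimizes it. Its cost is $m\log^{O(1)}m$ [21, Chapter 6], and each test involves boundedly many fragments. Applying Lemma 2(a) to it at $\pm\infty$ gives $T>0$ and simple formulae valid for $|t|\ge T$. We store these formulae.

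*Sorted lists.* Let $y_1<\dots<y_r$ be the ordinates at which the lines containing nonvertical fragment edges meet $x=0$. They cut $\mathbb R$ into $r+1$ open *gaps*. Each set $\{t\in[-T,T]:y_i\in\partial H(t)\}$ is a closed interval, possibly empty, whose endpoints Lemma 2(b) finds. Cut $[-T,T]$ at these endpoints, and store records there and at $\pm T$. On each resulting window, either $H$ is affine or $\partial H$ stays in a single gap.

Build a balanced binary tree on the gaps. Identify a node with the smallest open interval $Y$ containing its gaps. Assign each fragment to the maximal nodes that contain none of its own ordinates $y_i$, of which there are at most four. A fragment is assigned to $O(\log m)$ nodes, and to exactly one node on each root-to-leaf path.

For each node $Y$ and each side of $x=0$, apply Lemma 1 to the assigned fragments. None of the separating lines meets $\{0\}\times Y$: a vertical one differs from $x=0$, and any other contains an edge of an assigned fragment. List the new fragments by always visiting first the subtree on the side of $\{0\}\times Y$. The line at the lowest common ancestor of two fragments shows that this list is sorted from $Y$. Apply Corollary 8 to it on the window
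$$I(Y)=\{t\in(-T,T):\partial H(t)\subset Y\},$$
if that window is nonempty. The construction meets the stated time and size bounds.

*Settling a query.* Let $|t|<T$. If $t$ is a cut point, or $H$ is affine on its window, Lemma 4 applies. Otherwise $\partial H(t)$ lies in a known gap, and we search the $O(\log m)$ lists on the path to that gap. Either one search settles the query, or together they give $U_\pm(t,h)$ and (1) settles it. The cost is $m^{3\varepsilon}$.

*Finding the valley.* The settling procedure produces a value $\sigma$ whenever $h>H(t)$, and never when $h<H(t)$. Lemma 2(b) therefore gives $H(t)$ at cost $m^{6\varepsilon}$. Lemma 2(a) then gives a simple function $\sigma(t,h)$ with $F(\sigma(t,h),t)\le h$ for $h$ just above $H(t)$. By coercivity it stays bounded as $h\downarrow H(t)$. Being semialgebraic, it has a limit, and this limit is a valley point. ∎

**Theorem 10 (Evaluation).** *For every $\varepsilon>0$, a bivariate PLQ function $f$ given by $n$ triangular pieces can be preprocessed in $O(n^{1+\varepsilon})$ expected time and $O(n^{1+\varepsilon})$ space so that each of the following is computed exactly in $O(n^\varepsilon)$ worst-case time:*

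*(a) the value $f^*(s)$ and a global minimizer of $f-\langle s,\cdot\rangle$, for any $s\in\mathbb R^2$;*

*(b) the value $f^{**}(p)$ for any $p\in\mathbb R^2$, and a subgradient when $p$ is interior to $\operatorname{dom}f^{**}$.*

*The same holds for polynomial pieces of any fixed degree, and $f$ need not be continuous across edges.*

*Proof.* Apply Lemma 1 to the pieces. Process the resulting tree from the bottom up, equipping each internal node with the structure of Proposition 9 in coordinates adapted to its line.

Once a subtree is equipped, Proposition 3 evaluates its conjugate along a single downward path. At each node we find $H(t)$ and a valley point, retain the largest value seen so far, and move to the indicated child. At the leaf we evaluate the conjugate of one fragment. Values are compared in the original coordinates; a change of coordinates only transforms the slope linearly and adds a linear term.

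This is a procedure of cost $Q=n^{7\varepsilon}$. Each test compares boundedly many formulae supplied by Proposition 9, so their complexity does not grow with the depth. The procedures of two children give the procedure for $F=\max(F_-,F_+)$ needed to equip their parent. The numbers of fragments below the nodes sum to $O(n\log^3n)$. Hence the total space is $O(n^{1+3\varepsilon})$ and the expected time is $O(n^{1+31\varepsilon})$.

At the root we obtain $f^*$. For the minimizer in (a), use Lemma 2(a) to compute
$$x=\partial_\sigma^+f^*(\sigma,t),\qquad y=\lim_{\theta\downarrow0}\partial_t^+f^*(\sigma+\theta,t).$$
By Danskin's formula, the maximum defining $f^*(\sigma+\theta,t)$ is attained at a point $(x_\theta,y_\theta)$ with $y_\theta=\partial_t^+f^*(\sigma+\theta,t)$. Since $x_\theta$ is a subgradient of $f^*(\cdot,t)$ at $\sigma+\theta$, it tends to $x$. Lower semicontinuity of $f$ shows that $(x,y)$ attains $f^*(\sigma,t)$.

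For (b), let $p=(x,y)$. If $x$ lies outside the interval spanned by the abscissae of $\operatorname{dom}f$, return $+\infty$. Otherwise
$$f^{**}(x,y)=-\inf_t\Big\{\inf_\sigma\big[f^*(\sigma,t)-\sigma x\big]-ty\Big\},$$
and the inner infimum is a finite convex function of $t$. Two applications of Lemma 2(c) evaluate this expression at cost $Q^4=n^{28\varepsilon}$. At an interior point both minimizations are coercive, and the minimizing pair $(\sigma,t)$ is a subgradient.

Replacing $\varepsilon$ by $\varepsilon/31$ finishes the proof. ∎

## 6 Examples

The first example shows that the representation in Theorem 10 has to be implicit. It adapts the classical construction of a convex hull of spheres with quadratically many faces [22].

**Example 1 (Quadratically many formulae).** Let $k\ge2$, $\mu=1/(16k^2)$ and $c_j=1/8+\mu j^2$. On $[1,k]\times[0,k]$ put $f=y^2+c(x)$, where $c$ interpolates the values $c(j)=c_j$ linearly. On $\{0\}\times[0,k]$ let $f$ interpolate $y^2$ linearly between consecutive integers.

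Triangulate the strip $[0,1]\times[0,k]$ by joining $(1,0)$ to all points $(0,i)$. Extend $f$ to the strip by quadratic Lagrange interpolation, with value $0$ at the remaining edge midpoints, and add $Mx(1-x)$ there. The result is a continuous PLQ function on $[0,k]^2$ with $3k-1$ triangles.

The interpolant is Lipschitz. So for large $M$, no slope in $[0,1]\times[0,2k]$ has a maximizer with $0<x<1$. For these slopes,
$$f^*(\sigma,t)=\frac{t^2}4+\max\Big\{\max_{0\le i\le k}-\big(\tfrac t2-i\big)^2,\ \max_{1\le j\le k}(\sigma j-c_j)\Big\}.$$

Fix $0\le i<k$ and $1\le j\le k$. At $\sigma=2\mu j$ and $t/2=i+\sqrt{1/8-\mu j^2}$, exactly the terms indexed by $i$ and $j$ attain the maximum. This persists for nearby $t$ if we take $\sigma=(c_j-(t/2-i)^2)/j$.

The envelope is then affine on the segment from $(0,i)$ to $(j,t/2)$ and agrees with $f$ at both ends. These segments cover an open set, on which
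$$f^{**}(x,y)=i^2+2i(y-i)+\frac{j(y-i)^2}{x}+\frac{c_jx}{j}.$$
The $k^2$ rational functions so obtained are distinct.

The second example concerns *Hopcroft's problem*: given $n$ points and $n$ lines in the plane, decide whether some point lies on some line. The best bound we know is $O(n^{4/3})$. It is conjectured to be optimal [12], and it is optimal for partitioning algorithms [23].

**Example 2 (Overlapping pieces and three variables).** Write the lines as $\ell_j(p)=0$, and let $P$ be a triangle containing the points. The function $g(p)=\min_j(|p|^2+\ell_j(p)^2)$ on $P$ has $n$ overlapping pieces. For $p\in P$, we have $g^*(2p)=|p|^2$ exactly when $p$ lies on a line.

A third variable removes the overlap. Put $\varphi(p,j)=\ell_j(p)^2$, split each prism $P\times[j,j+1]$ into three tetrahedra, and extend $\varphi$ by quadratic interpolation as in Example 1. Let $\Lambda$ bound $|\partial_z\varphi|$, and add $2(\Lambda+1)(z-j)(j+1-z)$ on the $j$th prism. If $j$ is an integer nearest to $z$, the new function satisfies
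$$\varphi(p,z)\ge\ell_j(p)^2+|z-j|.$$

The function $f=|p|^2+\varphi$ is continuous and PLQ on the convex set $P\times[1,n]$, and it is built in $O(n)$ time. Again $f^*(2p,0)=|p|^2$ exactly when $p$ lies on a line. By strict convexity of $|p|^2$, this is also equivalent to $\min_jf^{**}(p,j)=|p|^2$. The sequence $f^{**}(p,j)$ is convex in $j$, so its minimum takes $O(\log n)$ evaluations.

Thus Theorem 10 for overlapping pieces, or either part of it in three variables, would solve Hopcroft's problem in $O(n^{1+\varepsilon})$ expected time for every $\varepsilon>0$.

## 7 Conclusion

Listing the pieces of the convex envelope of a bivariate PLQ function takes quadratic time in the worst case. We have shown that almost linear time suffices to compute a representation giving exact values and supporting planes in $O(n^\varepsilon)$ time. Example 2 shows, conditionally, that both planarity and nonoverlapping domains are needed.

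The result is asymptotic. Its constants grow very quickly as $\varepsilon$ decreases, it counts real algebraic operations rather than bit operations, and we have not implemented it. We leave open whether the factors $n^\varepsilon$ can be made polylogarithmic and whether the preprocessing can be made deterministic. We have also not treated unbounded pieces.

## Appendix A Proofs of the standard lemmas

### A.1 Partition

Start with a bounding rectangle. Every region will be a trapezoid, possibly a triangle, between two vertical walls. If no edge meets its interior, stop. If some such edges run from wall to wall, cut along the median one; they are vertically ordered because edges do not cross. Otherwise cut vertically at the median of all vertex abscissae strictly between the walls.

An edge cannot cross the top or bottom of a region. So an edge that meets a region's interior without spanning it has an endpoint strictly between the walls. For each edge, this happens in at most two regions at each of the $O(\log m)$ levels of vertical cuts. Only these regions and their halves can be cut on account of that edge, which gives $O(m\log m)$ cuts in all.

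Between consecutive vertical cuts, a path has $O(\log m)$ other cuts. This gives the depth and the running time. Each final region either lies in a fragment or has interior disjoint from all fragments. Discard the latter regions and contract nodes with a single child. ∎

### A.2 Parametric search

(a) A simple subset of the line is a union of boundedly many intervals. Each test therefore has a constant outcome at $(z,u+\theta)$ for small $\theta>0$, and this outcome is a simple condition on $(z,u)$. Run the procedure with these outcomes. The returned formula is valid on an interval to the right of $u$, and its limit and derivative at $u$ are simple. The left side and $\pm\infty$ are treated in the same way. At $+\infty$, the formula is valid beyond the largest boundary point of the tests performed, and similarly at $-\infty$.

(b) Simulate the procedure while maintaining an open interval of values of $u$, initially $\mathbb R$. All tests made so far have constant outcomes on the interval, and its closure in $[-\infty,\infty]$ contains the threshold.

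The next test has boundedly many boundary points, each a simple function of $z$. Run the original procedure at those inside the interval. By monotonicity, the answers identify a subinterval whose closure contains the threshold and on which the test is constant. At the end, $\Phi$ is constant on the interval. The threshold is the left endpoint if this constant is $1$, and the right endpoint otherwise. There are $O(Q)$ runs, each of cost $Q$.

(c) By (a), the condition $\partial_u^+\Phi(z,u)\ge0$ has a procedure of cost $Q$. Apply (b) to it. A finite threshold is a minimizer. If the threshold is infinite, the infimum is the limit of $\Phi$ at that end, which (a) provides. ∎
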